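# No Homogeneity, Some Cry: The Computational Price of Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning with Label Proportions (LLP), a classifier must be learned from bags of observations whose labels are only counted. Efficient methods with consistency guarantees assume *homogeneity*: the law of an observation given its label does not depend on its bag. We determine the cost of removing this assumption. Each bag of size $k$ is sampled i.i.d. from its own arbitrary, unknown distribution, and only the pooled marginal is assumed to be Gaussian in $\mathbb{R}^d$. We show that the complexity of learning a linear classifier is then

$$\exp\big(\Theta(\sqrt{k\log d})\big),$$

up to polynomial factors. The upper bound is an algorithm that minimizes a convex proper loss on bags, and it extends to noisy labels with any monotone link. The lower bound holds for all statistical query algorithms and $k\le d^{1/4}$, even with noiseless labels, exact counts and a target error of 49%. In this sense, efficient learning stops at bags of logarithmic size, although nearly linearly many bags always determine the classifier.

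## 1 Introduction

Votes are published by precinct, diagnoses by hospital and incomes by district. In each case individual features may be known, while labels are available only as a count per group, or *bag*. Such bags are rarely formed at random: each is drawn from a population of its own.

Patrini, Nock, Rivera and Caetano [1] showed that, for linear classifiers and symmetric proper losses, the labels matter only through one vector, the *mean operator*. Earlier estimators of this vector required homogeneity [2], and a central aim of [1] was to learn efficiently without it. Their algorithms work well in experiments, but their bounds do not guarantee that the error vanishes as bags accumulate. We ask how far that aim can be achieved by any method.

**Related work.** Most LLP theory keeps homogeneity [2, 4], or assumes that all bags are sampled from one distribution [5, 6]. Brahmbhatt, Saket and Raghuveer [7] learn Gaussian halfspaces in polynomial time from homogeneous bags. The model studied here, with observations i.i.d. given their bag, comes from Yu *et al.* [3]. Their results are statistical, and need nearly pure bags or a classifier matching the prior of every population. Ma *et al.* [8] report that methods designed for random bags degrade on structured ones, and leave the consistency of their own method open. Saket [9] proves NP-hardness of proper learning from adversarial bags, where individual labels need not even be identifiable. For the model of [3], we know of no earlier algorithm subexponential in $k$ and no computational lower bound.

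Several of our tools are borrowed: Varian's LINEX loss [10], one-sided polynomial approximation [11, 12], localization [13], and the method of pairwise correlations with a hidden direction [14, 15, 16].

**Contributions.** We first give a proper loss whose excess risk controls the error on individual observations, whatever the populations are. Minimizing it turns any one-sided approximation of the target with gap $\delta$ into a learner, at cost $e^{O(\delta^2k)}$ for fixed accuracy (Theorem 3). For Gaussian halfspaces this gives time $\mathrm{poly}(d/\epsilon)\,e^{O(\sqrt{k\log d})}$ (Theorem 5).

We then show that the exponent is optimal for statistical query algorithms (Theorem 8). The obstacle is that the sampling noise inside a bag is beyond the control of whoever chooses its population, and this noise correlates counts with features. We construct populations that cancel the correlation up to an exponentially small error.

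Section 2 states the results and Section 3 concludes. The Supplementary Material contains the proofs.

## 2 LLP without homogeneity: algorithm and lower bound

**Learning setting** Labels are in $\{0,1\}$. A model consists of a function $\eta:\mathbb{R}^d\to[0,1]$ and a law $\Pi$ over distributions on $\mathbb{R}^d$, called *sources*. Each bag is generated independently:

1. Draw a source $Q\sim\Pi$.
2. Draw $x_1,\dots,x_k$ i.i.d. from $Q$, with independent labels $y_i\sim\mathrm{Bernoulli}(\eta(x_i))$.
3. Reveal $x_1,\dots,x_k$ and the count $C\doteq\sum_i y_i$.

Errors are measured under the *pooled marginal* $\mathcal D\doteq\mathbb E_\Pi Q$. The mean operator is $\mu\doteq\mathbb E_{\mathcal D}[(2\eta(x)-1)x]$.

A *Gaussian halfspace model* has $\mathcal D=N(0,I_d)$ and $\eta=f_w\doteq1[w^\top x>0]$ for a unit vector $w$, so that $\mu=\sqrt{2/\pi}\,w$. Nothing else is assumed about $\Pi$. Halfspaces pass through the origin and $d\ge2$. The letters $c,K$ denote positive absolute constants, and time counts arithmetic operations on reals.

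The first Lemma shows that any difficulty is computational, and is due to heterogeneity.

**Lemma 1** *In a Gaussian halfspace model:*

*(i) With probability $0.9$, every halfspace matching the counts of $O(\epsilon^{-1}d\log(2k)\log(2/\epsilon))$ bags has error at most $\epsilon$.*

*(ii) If every source is a mixture of the two class-conditional laws of $\mathcal D$, then $\mathbb E[(C-k/2)x_1]=a\mu$ for some $a\ge1/2$. Averaging therefore learns in time $\mathrm{poly}(d,k,1/\epsilon)$.*

(Subsection A.1)

**A proper loss for heterogeneous bags** Fix $t\in(0,1]$. For a predictor $p:\mathbb R^d\to\mathbb R$, the loss on a bag is $\ell(Z_p)/k$, where

$$Z_p\doteq t\Big(C-\sum_i p(x_i)\Big),\qquad \ell(z)\doteq e^z-1-z .$$

Its risk is minimized by

$$\psi\doteq t^{-1}\log\big(1+(e^t-1)\eta\big)\in[0,1],$$

which satisfies $\mathbb E[e^{t(y-\psi(x))}\mid x]=1$. For noiseless labels, $\psi=\eta$.

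For the analysis, let $\ell_L$ equal $\ell$ on $(-\infty,L]$ and follow its tangent beyond $L$. Put $R_L(p)\doteq\mathbb E\,\ell_L(Z_p)/k$ and $R_*\doteq\mathbb E\,\ell(Z_\psi)/k$.

**Lemma 2** *Let $0<\beta\le t^2$ and $L\doteq7t^2k+\log(9k/\beta)$. In every model, every bounded $p\ge0$ satisfies*

$$R_L(p)-R_*\ \ge\ \frac{t^2}{3}\,\mathbb E_{\mathcal D}\min\{(p-\psi)^2,1\}-\beta .$$

(Subsection A.2) Conversely, a predictor $p\ge\psi$ has excess risk at most $t\,\mathbb E_{\mathcal D}(p-\psi)$. Neither inequality loses a factor $k$.

**The Exponential Mean Map (XMM) algorithm** We minimize this loss over a linear space $V$ of functions containing the constants. The objective depends on each bag only through its count and its mean feature vector.

---

**Algorithm 1** Exponential Mean Map (XMM)

**Input** space $V$; $0<\delta\le t\le1$; confidence $\rho$; sample size $n$

Step 1: repeat $\lceil\log_2(2/\rho)\rceil$ times: draw $n$ bags, and minimize the average of $\ell(Z_p)/k$ to accuracy $t\delta$, over the $p\in V$ that are nonnegative on the $nk$ observations

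Step 2: keep the $p$ with the smallest objective value, and let $\tilde p$ be $p$ clipped to $[0,1]$

**Return** $\hat\eta\doteq(e^{t\tilde p}-1)/(e^t-1)$

---

**Theorem 3** *Consider any model, and suppose that some $p_*\in V$ satisfies $p_*\ge\psi$ and $\mathbb E_{\mathcal D}(p_*-\psi)\le\delta$. With*

$$n=\dim(V)\cdot\mathrm{poly}(k/\delta)\cdot e^{O(t^2k)}\log(2/\rho),$$

*XMM satisfies $\mathbb E_{\mathcal D}(\hat\eta-\eta)^2\le100\,\delta/t$ with probability $1-\rho$. Given the values of a basis of $V$ on the sample, it runs in time $\mathrm{poly}(n)$.*

(Subsection A.3) The Theorem applies to any marginal and any target. If polynomial majorants with gap $\delta$ exist in degree $O(\delta^{-a})$, it gives time $\mathrm{poly}(d)\exp\big(O(k^{a/(a+2)}(\log d)^{2/(a+2)})\big)$ at fixed accuracy. For Gaussian thresholds, the classical Chebyshev–Markov–Stieltjes polynomials give $a=2$. Let $\bar\Phi$ denote the standard Gaussian tail.

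**Lemma 4** *For every integer $M\ge25$ and $\theta\in\mathbb R$, there is a polynomial $P_\theta(z)\ge1[z\ge\theta]$ of degree at most $2M$ with*

$$\mathbb E_{N(0,1)}P_\theta\le\bar\Phi(\theta-10/\sqrt M)+\theta^{-2}\,1[|\theta|>\sqrt M].$$

(Subsection A.4)

**Theorem 5** *Let $\mathcal D=N(0,I_d)$ and $0<\epsilon<1$. The following are achievable with probability $0.9$.*

*(i) If $\eta(x)$ is any monotone function of $w^\top x$, an estimate with $\mathbb E_{\mathcal D}(\hat\eta-\eta)^2\le\epsilon$, in time $d^{O(1/\epsilon^2)}\exp\big(O(\epsilon^{-1}\sqrt{k\log d})\big)$.*

*(ii) If $\eta=f_w$, a halfspace with error at most $\epsilon$, in time $\mathrm{poly}(d/\epsilon)\exp\big(O(\sqrt{k\log d})\big)$.*

(Subsection A.5) Part (i) covers logistic models with no bound on the weights. By Cauchy–Schwarz, the mean operator of $\hat\eta$ is within $2\sqrt\epsilon$ of $\mu$.

The exponent balances two costs. Polynomials of degree $M$ cost $d^{O(M)}$ and determine a label proportion up to $1/\sqrt M$. Sampling noise in a bag reaches that size with probability $e^{-O(k/M)}$.

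**Sources that hide the classifier** The lower bound rests on an exact identity. It is reminiscent of renewal theorems for sampling without replacement [17], which are asymptotic.

**Lemma 6** *Let $m_1,\dots,m_n$ be positive integers, $n_1$ of which equal $1$, and let $E\doteq\sum_a(m_a-1)$. Draw $\theta$ uniformly in $[0,1]$, then $\sigma_1,\dots,\sigma_n$ i.i.d. $\mathrm{Bernoulli}(\theta)$. For every integer $j$ with $E<j\le n_1$,*

$$\sum_a m_a\,\mathbb P\Big[m_a+\sum_{b\ne a}m_b\sigma_b=j\Big]=1 .$$

(Subsection A.6) Our sources have $s\doteq4k$ atoms. Fix $\alpha\in(0,1/4]$. In the *basic experiment*, an atom has a switch $\sigma\in\{0,1\}$ and an independent state $o\in\{0,*,1\}$, with probabilities $\frac12-\alpha,\ 2\alpha,\ \frac12-\alpha$. Its label is $y=\sigma$ if $o=*$, and $y=o$ otherwise. Thus $\mathbb P[y=1\mid\sigma]=\frac12+(2\sigma-1)\alpha$. We call $(\sigma,y)$ the *type* of the atom.

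A *design* is any joint law of types $(\sigma_a,y_a)$ and positive weights $\lambda_a$, for $a\in[s]$. Given the types and weights, we draw independently:

- each state $o_a$, from its conditional law given $(\sigma_a,y_a)$ in the basic experiment;
- indices $\mathbf i=(i_1,\dots,i_k)$, i.i.d. with probabilities proportional to $\lambda$.

The count is $C=\sum_l y_{i_l}$.

**Lemma 7** *There is a design, invariant under flipping all switches and labels, with the following property. The law of $(o,\mathbf i,C)$ is within total variation $\zeta\doteq Kk^3e^{-c\alpha^2k}$ of a law under which the states are i.i.d. as in the basic experiment and independent of $(\mathbf i,C)$.*

(Subsection A.7) We will place the atoms in $\mathbb R^d$ so that low-degree polynomials see only their states. The counts then carry almost no low-degree information on $w$.

**The lower bound** A statistical query (SQ) algorithm with tolerance $\tau$ adaptively chooses functions $\varphi(x_1,\dots,x_k,C)\in[-1,1]$ of a whole bag, and receives each $\mathbb E\varphi$ up to error $\tau$. This models averaging over about $\tau^{-2}$ bags. Its computation is unrestricted.

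**Theorem 8** *Let $K\log d\le k\le d^{1/4}$. Suppose an SQ algorithm outputs, in every Gaussian halfspace model and with probability at least $1/2$, a classifier of any form with error at most $0.49$. Then it uses tolerance $\tau<\exp(-c\sqrt{k\log d})$, or more than $\exp(d^{1/3}/10)$ queries.*

(Subsection A.8) The same bound applies to finding a vector with cosine at least $0.1$ with the mean operator, since the corresponding halfspace has error below $0.49$.

## 3 Conclusion

The mean operator suffices for learning, and few heterogeneous bags suffice to determine it. Computing it from them has complexity $\exp(\Theta(\sqrt{k\log d}))$. For $k=O(\log d)$, homogeneity can thus be dropped at polynomial cost. For larger bags, some assumption on the sources is necessary, even when the pooled data are Gaussian and perfectly separable.

The lower bound is confined to SQ algorithms and to $k\le d^{1/4}$. It concerns worst-case sources, which are finitely supported, so it does not contradict the experiments of [1]. Deriving it from a cryptographic assumption remains open.

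# Supplementary Material on Proofs

## A.1 Proof of Lemma 1

(i) Let $h$ be a halfspace with error above $\epsilon$. With probability above $\epsilon$, it errs somewhere in a bag. Given the source and the positions of the errors, their signs are i.i.d., so they cancel with probability at most $1/2$. Hence $h$ mispredicts the count with probability above $\epsilon/2$.

Halfspaces label $nk\ge d$ points in at most $(enk/d)^d$ ways. The misprediction events therefore have VC dimension $O(d\log 2k)$, and the $\epsilon$-net theorem applies.

(ii) The two class means are $\pm\mu$, so $\mathbb E[x_1\mid C]=(2C/k-1)\mu$. Since $\mathbb EC=k/2$, we get $a=2\,\mathrm{Var}(C)/k$. Finally, $\mathrm{Var}(C)=k/4+k(k-1)\mathrm{Var}_\Pi(\mathbb E_Qf_w)\ge k/4$. ∎

## A.2 Proof of Lemma 2

We prove the inequality for a fixed source $Q$; averaging over $\Pi$ then gives the Lemma. All expectations below are conditional on $Q$.

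Let $r\doteq\psi-p\le1$ and $m\doteq\mathbb Ee^{tr}$. By independence, $\mathbb Ee^{Z_p}=m^k$. Define

$$F(p)\doteq\frac{\mathbb E\ell(Z_p)-\mathbb E\ell(Z_\psi)}k=\frac{m^k-1}{k}-t\,\mathbb Er,\qquad F_L(p)\doteq\frac{\mathbb E\ell_L(Z_p)-\mathbb E\ell(Z_\psi)}k .$$

We have $m^k-1\ge k(m-1)$. Also, $\ell(z)\ge z^2/3$ on $[-1,1]$, and $\ell$ is monotone on each side of $0$. Thus

$$F(p)\ \ge\ \mathbb E\,\ell(tr)\ \ge\ \frac{t^2}3\,\mathbb E\min\{r^2,1\}.\tag{1}$$

*Case $F(p)\le t^2$.* For $z\le1$ we have $(e^z-1)^2\le2e\,\ell(z)$, because the right side minus the left vanishes at $0$ and has derivative $2(e^z-1)(e-e^z)$. Conditioning on $x$ and using $p\ge0$ and (1),

$$\mathrm{Var}\big(e^{t(y-p(x))}\big)\le\tfrac14(e^t-1)^2+\mathbb E(e^{tr}-1)^2\le7t^2 .$$

Moreover, $m^k=1+kF(p)+kt\,\mathbb Er\le3k$. It follows that

$$\mathbb Ee^{2Z_p}\le(m^2+7t^2)^k\le\max\{1,m\}^{2k}e^{7t^2k}\le9k^2e^{7t^2k}.\tag{2}$$

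Since $0\le\ell(z)-\ell_L(z)\le e^{2z-L}$, we get $F_L(p)\ge F(p)-\beta$, and (1) concludes.

*Case $F(p)>t^2$.* As $F(\psi)=0$, there is $\gamma\in(0,1)$ such that $p_\gamma\doteq(1-\gamma)\psi+\gamma p\ge0$ has $F(p_\gamma)=t^2$. The functional $F_L$ is convex and $F_L(\psi)\le0$. By the first case,

$$\gamma F_L(p)\ge F_L(p_\gamma)\ge t^2-\beta\ge0 .$$

Hence $F_L(p)\ge t^2-\beta$, which suffices. ∎

## A.3 Proof of Theorem 3

Take $\beta\doteq t\delta\in[\delta^2,t^2]$ and $L$ as in Lemma 2. For $p\in V$, let $\bar p$ be $p$ clipped to $[0,k]$. On a bag where $p\ge0$,

$$\ell_L(Z_{\bar p})\le\ell(Z_p).\tag{3}$$

Indeed, either nothing is clipped, or $Z_p\le Z_{\bar p}\le0$, where $\ell$ is decreasing.

*Uniform convergence.* The loss $\ell_L(Z_{\bar p})/k$ lies in $[0,ke^L]$. It is $e^L$-Lipschitz in the values of $\bar p$ for the sup norm. The clipped class has pseudo-dimension at most $\dim V$, so on any $2nk$ points it has a sup-norm $\gamma$-cover of size $O(nk^2/\gamma)^{\dim V}$ [18, Theorem 12.2].

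Apply the covering bound for uniform convergence [18, Theorem 17.1] to the i.i.d. bags, with $n=\dim(V)\,\mathrm{poly}(ke^L/\beta)\log(2/\rho)$. With probability $1-\rho/2$, in every run and for every $p\in V$, the empirical mean of $\ell_L(Z_{\bar p})/k$ is within $\beta$ of $R_L(\bar p)$.

*The optimal value.* The function $p_*\ge\psi\ge0$ is feasible, and

$$\ell(Z_{p_*})\le\ell(Z_\psi)+t\sum_i(p_*-\psi)(x_i).$$

By (2) applied to $\psi$ and Chebyshev's inequality, the empirical mean of $\ell(Z_\psi)/k$ is at most $R_*+\beta$ with probability $3/4$. By Markov's inequality, that of $p_*-\psi$ is at most $4\delta$ with probability $3/4$. Each run thus has optimum at most $R_*+5\beta$ with probability $1/2$. So the selected $p$ has value at most $R_*+6\beta$ with probability $1-\rho/2$.

*Conclusion.* By (3), $R_L(\bar p)\le R_*+7\beta$. Lemma 2 gives

$$\mathbb E_{\mathcal D}(\tilde p-\psi)^2\le\mathbb E_{\mathcal D}\min\{(\bar p-\psi)^2,1\}\le24\,\delta/t.$$

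The map $z\mapsto(e^{tz}-1)/(e^t-1)$ sends $\psi$ to $\eta$ and is $2$-Lipschitz on $[0,1]$, which yields the error bound.

Step 1 is a convex program in the vector of sample values of $p$. The constant $1$ is strictly feasible. Any feasible $p$ doing at least as well as the constant $1$ has sample values at most $\mathrm{poly}(nk)$. The ellipsoid method therefore solves it in polynomial time. ∎

## A.4 Proof of Lemma 4

For $\theta>\sqrt M$ take $P_\theta=z^2/\theta^2$. For $\theta<-\sqrt M$ take $P_\theta=1$ and use Chebyshev's inequality.

Now let $|\theta|\le\sqrt M$, and let $z_1<\dots<z_M$ be the zeros of the Hermite polynomial $\mathrm{He}_M$. The function $g=\mathrm{He}_M(z)e^{-z^2/4}$ solves $g''+(M+\frac12-\frac{z^2}4)g=0$. By Sturm comparison, every open subinterval of $[-\sqrt{2M},\sqrt{2M}]$ of length $5/\sqrt M$ contains a zero. Hence $\theta-10/\sqrt M<z_{i-1}<z_i<\theta$ for some $i$.

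The Chebyshev–Markov–Stieltjes construction [19, §3.411] gives polynomials $P\ge1[z\ge z_i]$ and $P'\le1[z>z_{i-1}]$, of degree at most $2M-2$, with equality at all the zeros. Gaussian quadrature is exact for both, and they agree at its nodes. So $\mathbb EP=\mathbb EP'\le\bar\Phi(z_{i-1})$, and we take $P_\theta=P$. ∎

## A.5 Proof of Theorem 5

(i) By Lemma 4 and symmetry, the indicator of any half-line has a majorant of degree $2M$ with gap at most $5/\sqrt M$. The function $\psi$ is monotone in $w^\top x$, and

$$\psi\le\frac1M\sum_{j=0}^{M-1}1[\psi>j/M]\le\psi+\frac1M .$$

So $\psi$ has a polynomial majorant of degree $2M$ with gap at most $\delta\doteq6/\sqrt M$. Apply Theorem 3 to the polynomials of degree at most $2M$, with

$$t=100\,\delta/\epsilon,\qquad M=\Big\lceil\max\big\{(600/\epsilon)^2,\ \epsilon^{-1}\sqrt{k/\log d}\big\}\Big\rceil .$$

Then $\delta\le t\le1$, $\dim V\le(d+1)^{2M}$ and $t^2k=O(\epsilon^{-1}\sqrt{k\log d})$.

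(ii) We use the following result of [13]. Given Gaussian examples whose labels disagree with $f_w$ with probability at most $c\epsilon'$, a halfspace within error $\epsilon'$ of $f_w$ can be found with probability $1-\rho$ in time $\mathrm{poly}(d,1/\epsilon',\log(1/\rho))$. We apply it to synthetic examples labeled by $1[\hat\eta>1/2]$, whose error is at most $4\,\mathbb E(\hat\eta-f_w)^2$.

With (i) at constant accuracy, this gives a unit vector $\hat w$ at angle at most $1$ from $w$. It remains to show how to halve a bound $\vartheta\le1$ on this angle.

Write $f_w=1[a+\kappa z>0]$, where $a=\hat w^\top x$, $z$ is an independent standard Gaussian linear form, and $0\le\kappa\le2\vartheta$. Put $\Delta\doteq\vartheta/\sqrt M$. Partition the $a$-axis into intervals $(b-\Delta,b]$ with $b\in\Delta\mathbb Z$ that cover $[-M,M]$, and two remaining half-lines. Let $V$ consist of the functions that are polynomials in $x$ of degree at most $2M$ on each piece. Then $\dim V=O(M/\Delta)(d+1)^{2M}$.

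If $\kappa=0$, then $f_w\in V$. Otherwise, majorize $f_w$ by $P_{-b/\kappa}(z)$ on $(b-\Delta,b]$, by $\kappa^2z^2/M^2$ on the left half-line, and by $1$ on the right one. By Lemma 4, the gap is at most

$$\mathbb P\Big[-\Delta-\frac{10\kappa}{\sqrt M}<a+\kappa z\le0\Big]+\sum_{b\in\Delta\mathbb Z,\ |b|>\kappa\sqrt M}\frac{\Delta\kappa^2}{b^2}+\frac{\kappa^2}{M^2}.$$

The first term is at most $\Delta+10\kappa/\sqrt M$, and the second is at most $2(\Delta/M+\kappa/\sqrt M)$. The total is at most $\delta\doteq30\vartheta/\sqrt M$.

Run XMM with $t=K/\sqrt M$ and $M=\lceil\max\{K^2,\sqrt{k/\log d}\}\rceil$. The thresholded output has error at most $400\,\delta/t=12000\,\vartheta/K$. For $K$ large enough, [13] returns a halfspace with error at most $\vartheta/(2\pi)$, that is, at angle at most $\vartheta/2$ from $w$.

We need $O(\log(2/\epsilon))$ such stages, and take $\rho$ small enough for a union bound. Each stage has $t^2k\le K^2\sqrt{k\log d}$, so the total time is as claimed. ∎

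## A.6 Proof of Lemma 6

Write $\langle m\rangle\doteq1+z+\dots+z^{m-1}$, and define the polynomials

$$P(z,v)\doteq\sum_am_az^{m_a}\prod_{b\ne a}\big(1+v\langle m_b\rangle\big),\qquad I(z,v)\doteq\int_{-1}^vP(z,v')\,dv' .$$

Since $1+\theta(z-1)\langle m\rangle=1-\theta+\theta z^m$, the sum in the Lemma is the coefficient of $z^j$ in

$$\int_0^1P\big(z,\theta(z-1)\big)\,d\theta=\frac{I(z,0)-I(z,z-1)}{1-z}.$$

The polynomial $P$ is divisible by $z(1+v)^{n_1-1}$, so $I$ is divisible by $z(1+v)^{n_1}$. Hence $I(z,z-1)$ is divisible by $z^{n_1+1}$, and contributes nothing for $j\le n_1$.

The polynomial $I(z,0)$ has degree at most $E+1\le j$. The coefficient of $z^j$ in $I(z,0)/(1-z)$ is therefore $I(1,0)$. Finally, $P(1,v)$ is the derivative of $\prod_b(1+vm_b)$, so $I(1,0)=1-\prod_b(1-m_b)=1$, because $n_1\ge1$. ∎

## A.7 Proof of Lemma 7

We may assume that $\zeta<1$, as the claim is otherwise trivial. Call a quantity *negligible* if it is $O(k^3e^{-c\alpha^2k})$.

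**The design.** Start from the following prior. Draw $\theta$ uniformly in $[0,1]$ and switches i.i.d. $\mathrm{Bernoulli}(\theta)$. Draw states and labels as in the basic experiment. Independently, draw $(\xi_1,\dots,\xi_s,\xi'_1,\dots,\xi'_s)$ uniformly on the probability simplex, and $e_1,\dots,e_s$ i.i.d. standard exponential. With $T\doteq2s+k/2$, set

$$\lambda_a\doteq T\xi_a\ \text{ if }y_a=1,\qquad\lambda_a\doteq e_a\ \text{ if }y_a=0 .$$

Let $n_+\doteq\sum_a\sigma_a$ and $n_-\doteq s-n_+$. For $b\in\mathbb R^s$ define

$$\Delta(b)\doteq\frac1{n_+}\sum_{\sigma_a=1}y_ab_a-\frac1{n_-}\sum_{\sigma_a=0}y_ab_a ,$$

where an empty average is $0$. Put $W\doteq\Delta(\xi-\xi')\in[-1,1]$.

Before symmetrization, the design is the prior reweighted by $\max\{W,0\}(\sum_a\lambda_a)^k$ and normalized. This weight involves the states only through the types. Given the types and weights, the states therefore have the required conditional law.

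**A signed version.** Use $W$ in place of $\max\{W,0\}$, and then draw $\mathbf i$. Let $m_a$ be the number of occurrences of $a$ in $\mathbf i$, so that $C=\sum_am_ay_a$. The resulting signed measure $\nu$ gives $\mathbf i$ the weight $W\prod_a\lambda_a^{m_a}$ relative to the prior. The Dirichlet and exponential moment formulas give

$$\mathbb E_{\xi,\xi',e}\prod_a\lambda_a^{m_a}=\frac{T^C(2s-1)!}{(2s-1+C)!}\prod_am_a!\ .\tag{4}$$

Define a reference probability $\mathsf R$ as follows.

- The variables $(\theta,\sigma,o)$ follow the prior.
- Independently, $\mathbf i$ has probability proportional to $\prod_am_a!$. Thus $m$ is uniform over the nonnegative integer vectors with sum $k$.
- Given these, $(\xi,\xi',e)$ follows the prior reweighted by $\prod_a\lambda_a^{m_a}$ and normalized. Thus $(\xi,\xi')$ is the normalization of a vector of independent variables $\Gamma_a\sim\mathrm{Gamma}(1+m_ay_a)$ and $\Gamma'_a\sim\mathrm{Gamma}(1)$.

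Let $h(j)\doteq\mathbb P[\mathrm{Poisson}(T)=2s+j]$. By (4), after rescaling $\nu$ by a positive constant,

$$\frac{d\nu}{d\mathsf R}=(s+1)(2s+C)\,h(C)\,W,\qquad\Big|\frac{d\nu}{d\mathsf R}\Big|\le45k^2h(C).\tag{5}$$

The Dirichlet parameters sum to $2s+C$, so $\mathbb E_{\mathsf R}[(2s+C)W\mid\sigma,o,\mathbf i]=\Delta(m)$.

Next, $\mathsf R(\sigma)=n_+!\,n_-!/(s+1)!$. Writing $\sigma_{-a}$ for the other switches, $\mathsf R(\sigma_{-a})$ therefore equals $(s+1)\mathsf R(\sigma)/n_+$ if $\sigma_a=1$, and $(s+1)\mathsf R(\sigma)/n_-$ if $\sigma_a=0$. For fixed $(o,\mathbf i)$, this gives

$$(s+1)\,\mathbb E_\sigma\big[\Delta(m)1[C=j]\big]=\sum_am_a\,\mathbb E_{\sigma_{-a}}\Big[y_a1[C=j]\big|_{\sigma_a=1}-y_a1[C=j]\big|_{\sigma_a=0}\Big].$$

The terms with $o_a\ne*$ vanish, because their switch changes no label. With $B\doteq\sum_{o_a=1}m_a$, we obtain

$$\nu(o,\mathbf i,C=j)=\mathsf R(o)\,\mathsf R(\mathbf i)\,h(j)\sum_{a:\,o_a=*}m_a\,\mathbb P_\sigma\Big[m_a+\sum_{b\ne a,\ o_b=*}m_b\sigma_b=j-B\Big].\tag{6}$$

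**Concentration.** Under $\mathsf R$, the $m_a$ are i.i.d. with $\mathbb P[m_a=l]=\frac45\,5^{-l}$, conditioned on having sum $k$. That event has probability $\frac45\,\mathbb P[\mathrm{Bin}(5k,\frac15)=k]\ge1/(8k)$.

Without this conditioning, and given $\theta$, each variable below is i.i.d. over $a$ and subexponential with an absolute constant.

| variable | mean |
|---|---|
| $m_a1[o_a=1]$ | $(\frac12-\alpha)/4$ |
| $1[o_a=*,\ m_a=1]$ | $8\alpha/25$ |
| $1[o_a=*]\max\{m_a-1,0\}$ | $\alpha/10$ |
| $m_ay_a$ | $(\frac12-\alpha+2\alpha\theta)/4$ |
| $\sigma_a$ | $\theta$ |
| $\sigma_ay_a(\Gamma_a-\Gamma'_a)$ | $\theta(\frac12+\alpha)/4$ |
| $(1-\sigma_a)y_a(\Gamma_a-\Gamma'_a)$ | $(1-\theta)(\frac12-\alpha)/4$ |

By Bernstein's inequality, all seven averages over $a\in[s]$ are within $\alpha/1000$ of their means, except with $\mathsf R$-probability $O(ke^{-c\alpha^2k})$.

Call $(o,\mathbf i)$ *good* if this holds for the first three rows. Call $j$ *central* if $|j-k/2|\le\alpha k/5$. The total $h$-mass of the non-central values is $O(e^{-c\alpha^2k})$.

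**The count is independent of the states.** Let $(o,\mathbf i)$ be good and $j$ central. Apply Lemma 6 to the positive $m_a$ with $o_a=*$. The first three rows give

$$E\le0.404\,\alpha k<0.796\,\alpha k\le j-B\le1.204\,\alpha k<1.276\,\alpha k\le n_1 .$$

So the sum in (6) equals $1$, and

$$\nu(o,\mathbf i,C=j)=\mathsf R(o)\,\mathsf R(\mathbf i)\,h(j).\tag{7}$$

By (5), the triples that are not good and central have negligible $|\nu|$-mass. They also have negligible mass under the product law on the right of (7).

**The negative part is negligible.** Suppose all seven estimates hold and $C$ is central. The fourth row forces $|2\theta-1|\le0.204$, and the fifth then gives $n_\pm\ge0.39s$. By the last two rows, the two averages in $\Delta(\Gamma-\Gamma')$ are within $\alpha/100$ of $(\frac12+\alpha)/4$ and $(\frac12-\alpha)/4$ respectively. Hence $W>0$.

By (5), the negative part of $\nu$ is thus negligible. The design is the normalized positive part of $\nu$, so its law of $(o,\mathbf i,C)$ is at negligible distance from the product law in (7).

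**Symmetrization.** With probability $1/2$, flip all switches and labels. This exchanges the states $0$ and $1$, which preserves the basic experiment, and maps $C$ to $k-C$. In both corresponding product laws, $o$ has the same law and is independent of $(\mathbf i,C)$. The same is therefore true of their mixture. ∎

## A.8 Proof of Theorem 8

Taking $K$ large forces $d$ to be large. Set $M\doteq\lceil\sqrt{k/\log d}\,\rceil$.

We use the following fact, the dual form of the $\Omega(1/\sqrt M)$ lower bound on Gaussian $L_1$ approximation of a threshold [16]. There are an absolute constant $c_0\in(0,1/4]$ and a function $u:\mathbb R\to[-1,1]$ such that, for $z\sim N(0,1)$,

$$\mathbb E[u(z)z^j]=0\quad(0\le j\le M),\qquad\mathbb E\big[u(z)1[z>0]\big]=\alpha\doteq c_0/\sqrt M .$$

Let $A_\sigma$ have density $1+(2\sigma-1)u$ with respect to $N(0,1)$. It matches the first $M$ Gaussian moments. It also satisfies $A_\sigma(z>0)=\frac12+(2\sigma-1)\alpha$, as in the basic experiment. Let $A_{\sigma,y}$ be $A_\sigma$ conditioned on $1[z>0]=y$. Its density with respect to $N(0,1)$ is at most $8$.

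We have $\alpha^2k\ge\frac12c_0^2\sqrt{k\log d}\ge\frac12c_0^2\sqrt K\log d$. For $K$ large, this gives $\zeta/\alpha\le\exp(-c\sqrt{k\log d})$.

**The sources.** Fix a unit vector $w$, and draw types and weights from the design of Lemma 7. Independently for each $a$, set

$$X_a=z_aw+G_a,\qquad z_a\sim A_{\sigma_a,y_a},\quad G_a\sim N(0,I-ww^\top).$$

The source puts mass proportional to $\lambda_a$ on $X_a$. Since $f_w(X_a)=y_a$, a bag from this source is $(X_{i_1},\dots,X_{i_k},C)$.

**From types to states.** Call a function $v(\sigma,y)$ *centered* if, in the basic experiment, it has mean zero given each value of $\sigma$. For such $v$, define

$$g(0)\doteq v(1,0),\qquad g(1)\doteq v(0,1),\qquad g(*)\doteq-\frac{(\frac12-\alpha)(g(0)+g(1))}{2\alpha}.$$

Then, in the basic experiment,

$$\mathbb Eg(o)=0,\qquad\|g\|_\infty\le\frac{\|v\|_\infty}{2\alpha},\qquad\mathbb E[g(o)\mid\sigma,y]=v(\sigma,y).\tag{8}$$

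The last identity is immediate for the types $(1,0)$ and $(0,1)$, which determine $o$. It follows for the other two because both sides have mean zero given $\sigma$.

**The pooled marginal.** Let $\pi$ be the law of the type of atom $i_1$, and let $\pi_0(\sigma,y)\doteq\frac12\mathbb P[y\mid\sigma]\ge\frac18$ be the type law of the basic experiment with a fair switch. By flip invariance, $\pi(\sigma=1)=\frac12$.

Apply (8) to $v=\sigma(y-\frac12-\alpha)$. Lemma 7 gives $\mathbb E_\pi v=\mathbb Eg(o_{i_1})=O(\zeta/\alpha)$. So $\pi$ and $\pi_0$ differ by $O(\zeta/\alpha)$ on the type $(1,1)$, hence on $(1,0)$, and by flip invariance on all types.

Consequently $(1-\zeta')\pi\le\pi_0$ for some $\zeta'=O(\zeta/\alpha)$. With probability $\zeta'$, replace the source by the law of an atom whose type has law $(\pi_0-(1-\zeta')\pi)/\zeta'$. Since $(A_0+A_1)/2=N(0,1)$, the pooled marginal is now exactly $N(0,I_d)$, and we have a Gaussian halfspace model. This correction changes the expectation of any query by at most $2\zeta'$, so we first analyze the uncorrected sources.

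**Pairwise correlations.** Allow queries to see all of $(\mathbf i,C,X_1,\dots,X_s)$. Call its law $\mathsf P_w$. The law of $(\mathbf i,C)$ does not depend on $w$. Let $\mathsf P_0$ keep this law and draw the $X_a$ i.i.d. $N(0,I_d)$, independently of $(\mathbf i,C)$. Then

$$L_w\doteq\frac{d\mathsf P_w}{d\mathsf P_0}=\Lambda_{\mathbf i,C}(w^\top X_1,\dots,w^\top X_s),$$

where $\Lambda_{\mathbf i,C}\le8^s$ is the conditional density of $(z_a)_a$ with respect to $N(0,I_s)$.

Let $H_j$ be the orthonormal Hermite polynomials, and put $v_j(\sigma,y)\doteq\mathbb E_{A_{\sigma,y}}H_j$. By Cauchy–Schwarz, $|v_j|\le\sqrt8<3$. For a multi-index $J\in\mathbb N^s$, the Hermite coefficient of $\Lambda_{\mathbf i,C}$ is

$$\hat\Lambda_J=\mathbb E\Big[\prod_{a:\,J_a>0}v_{J_a}(\sigma_a,y_a)\ \Big|\ \mathbf i,C\Big],\qquad|\hat\Lambda_J|\le3^{|J|}.$$

Suppose $1\le|J|\le M$. By moment matching, each $v_{J_a}$ in this product is centered. The states are conditionally independent given the types and $\mathbf i$, so (8) lets us replace each factor by a function $g_{J_a}(o_a)$.

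The new product is bounded by $(3/(2\alpha))^{|J|}$. It has conditional mean zero under the independent law of Lemma 7. Testing it against the sign of $\hat\Lambda_J$, which is a function of $(\mathbf i,C)$, gives $\mathbb E|\hat\Lambda_J|\le2\zeta(3/(2\alpha))^{|J|}$. Hence $\mathbb E\hat\Lambda_J^2\le2\zeta(5/\alpha)^{|J|}$.

Now let $|w^\top w'|\le\varrho\doteq d^{-1/3}$. For a standard Gaussian $X$, $\mathbb E[H_i(w^\top X)H_j(w'^\top X)]=1[i=j](w^\top w')^j$. There are at most $s^l$ multi-indices of degree $l$. Therefore

$$\big|\mathbb E_{\mathsf P_0}(L_w-1)(L_{w'}-1)\big|\le\sum_{J\ne0}\varrho^{|J|}\,\mathbb E\hat\Lambda_J^2\le2\zeta\sum_{l\ge1}\Big(\frac{5s\varrho}\alpha\Big)^l+\sum_{l>M}(9s\varrho)^l .$$

As $k\le d^{1/4}$ and $1/\alpha=O(k^{1/4})$, we have $5s\varrho/\alpha=O(d^{-1/48})\le\frac12$ and $9s\varrho\le d^{-1/13}\le\frac12$. The correlation is thus at most

$$\gamma\doteq2\zeta+2d^{-M/13}\le\exp(-c\sqrt{k\log d}).\tag{9}$$

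**The oracle.** Choose the constant $c$ of the Theorem so small that $\tau_0\doteq\exp(-c\sqrt{k\log d})$ satisfies $\tau_0^2\ge8\gamma$ and $\tau_0\ge4\zeta'$. Suppose the algorithm has tolerance at least $\tau_0$ and makes at most $\exp(d^{1/3}/10)$ queries.

Two random unit vectors have inner product above $\varrho$ in absolute value with probability at most $2\exp(-d^{1/3}/2)$. So there is a set $\mathcal W$ of $\lfloor\exp(d^{1/3}/5)\rfloor$ unit vectors with all pairwise inner products at most $\varrho$ in absolute value.

Fix the coins of the algorithm and answer every query by its expectation under $\mathsf P_0$. This fixes all its queries and its output. For one query $\varphi$, let $S$ be the set of $w\in\mathcal W$ with $\mathbb E_{\mathsf P_w}\varphi-\mathbb E_{\mathsf P_0}\varphi>\tau_0/2$. By Cauchy–Schwarz and (9),

$$\frac{|S|^2\tau_0^2}4\le\mathbb E_{\mathsf P_0}\Big(\sum_{w\in S}(L_w-1)\Big)^2\le|S|\,8^s+|S|^2\gamma .$$

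Hence $|S|\le8^{s+1}/\tau_0^2=\exp(O(d^{1/4}))$. The same holds for $-\varphi$. All the answers are therefore valid, in the corrected model, for a fraction $1-o(1)$ of $\mathcal W$.

Finally, the functions $2f_w-1$, for $w\in\mathcal W$, have unit norm and pairwise correlations at most $\frac2\pi\arcsin\varrho\le\varrho$ in absolute value. By the same Cauchy–Schwarz argument, the fixed output has error at most $0.49$ for only $O(1)$ of them. Averaging over the coins, the success probability for a uniform $w\in\mathcal W$ is $o(1)$, a contradiction. ∎
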